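# Bounds on Bandwidth Selection in Hazard Estimation When the Risk Set Runs Out

Claude

*Autonomous unpublished manuscript*

**Abstract.** In kernel hazard estimation under right censoring, the bandwidth minimizing the integrated squared error (ISE) can be estimated at the relative rate $n^{-1/10}$, and the one minimizing its mean (MISE) at the rate $n^{-1/2}$. These results weight the error on an interval where a positive fraction of the sample stays at risk. We let the weight cover the whole right tail. Suppose that the hazard is bounded above and below and has six bounded derivatives, that the weight is smooth, vanishes near the origin and decays like $e^{-at}$, and that the observed times have a survival function of order $e^{-bt}$. We find both minimax rates for every $\gamma=a/b$ and attain them without knowing $b$. The classical ranking is reversed exactly when $\gamma<11/10$. For $1/6<\gamma\le 1$, the ISE bandwidth can be estimated faster than $n^{-1/10}$. For $\gamma<1$, the MISE bandwidth has no uniformly consistent estimator, even if the censoring law is known, and a data-driven bandwidth has expected ISE below the minimum of the MISE by a constant factor.

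*Keywords:* Hazard functions; Bandwidth selection; Minimax rates; Integrated squared error; Right-censoring

*AMS Subject Classifications:* Primary 62G07; Secondary 62G20, 62N02

## 1. INTRODUCTION

Let $T$ be a lifetime with hazard function $\lambda$ and survival function $F$. It is censored on the right by an independent time $T^c$ with survival function $G$. The data are $n$ independent copies $(X_i,\delta_i)$ of $X=\min(T,T^c)$ and $\delta=1\{T\le T^c\}$. Write $H=FG$ for the survival function of $X$, and $Y(t)=\sum_i1\{X_i\ge t\}$ for the number at risk. The kernel estimator of Ramlau-Hansen (1983) and Tanner and Wong (1983) is

$$\hat\lambda_h(x)=\sum_{i=1}^n K_h(x-X_i)\frac{\delta_i}{Y(X_i)},\qquad K_h=h^{-1}K(\cdot/h).$$

For a given weight $w$, the two usual criteria are

$$ISE(h,\lambda)=\int(\hat\lambda_h-\lambda)^2w,\qquad MISE(h,\lambda)=E_\lambda\,ISE(h,\lambda).$$

Their minimizers are denoted by $\hat h_\lambda$ and $h_\lambda$ respectively.

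For densities, Hall and Marron (1987, 1991) showed that the best relative errors in estimating these two bandwidths are of orders $n^{-1/10}$ and $n^{-1/2}$. Fermanian (2001) carried the lower bounds over to censored hazards, and took the gap between them as an argument for the MISE. The bounds are attained by cross-validation (Patil, 1993) and by the selector of Fermanian (1999). The refined cross-validation rules of Gámiz et al. (2016, 2019) reduce the constant in the first rate and leave its order unchanged. The oracle inequalities of Breuil and Kaakaï (2025) address a different question, and their integrated risk is again taken over a compact set.

Fermanian's assumptions iv and v require $w$ to vanish beyond a date $\tau_0$ with $H(\tau_0)>0$. This excludes a feature specific to hazard estimation: the variance grows like $1/H$ until nobody is left at risk. It also excludes natural weights. A weight comparable to $F$ counts each date according to the chance of being alive then, and a weight comparable to $H$ according to the chance of being observed. Does the MISE keep its advantage for such weights?

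We show that, for smooth hazards and exponential tails, it does not. To first order,

$$ISE(h,\lambda)\approx\kappa h^4+\frac{S}{h}\int K^2,\qquad S=\sum_i\frac{\delta_i\,w(X_i)}{Y(X_i)^2},\tag{1.1}$$

where $\kappa$ depends on the curvature of $\lambda$. In the MISE, $S$ is replaced by $ES$. Now $S$ is observed, whereas $ES$ must be estimated. When $w$ decays slowly, $ES$ depends on the law of the last few observations, about which the sample says little. The part of the ISE that depends on both $h$ and the unknown $\lambda$ is only the linear functional $-2\int\hat\lambda_h\lambda w$, which is much less sensitive to the tail.

Related tail effects are known. Müller and Wang (1994) counter the growth of the variance with local bandwidths. Hall (1987) shows that tails govern bandwidth choice for densities under Kullback–Leibler loss. Khan and Tamer (2010) show that inverse weighting can make root-$n$ estimation impossible. To our knowledge, the rates below and the reversal of the two criteria are new.

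Section 2 gives the lower bounds and Section 3 the selectors that attain them. Section 4 compares expected losses. Proofs are in Section 5.

## 2. LOWER BOUNDS FROM TWO ALTERNATIVES

### 2.1. Assumptions and Rates

Throughout, the kernel and the weight are known and satisfy the following conditions.

i. $K$ is an even probability density in $C^3(\mathbb R)$ that vanishes outside $[-1,1]$.

ii. $w\in C^6(\mathbb R)$ is nonnegative and vanishes on $(-\infty,4]$. For some positive $a$, $C_w$ and $t_w$, we have $|w^{(k)}(t)|\le C_we^{-at}$ for $0\le k\le6$ and all $t$, and $-w'(t)\ge e^{-at}/C_w$ for $t\ge t_w$.

Thus $w(t)\asymp e^{-at}$ on $[t_w,\infty)$. The gap at the origin removes the left boundary effect. For $b>0$ and $L>1$, let $\mathcal P(b,L)$ be the set of pairs $(\lambda,G)$ such that

iii. $\lambda\in C^6[0,\infty)$, $\lambda\ge1/L$, and $|\lambda^{(k)}|\le L$ for $0\le k\le 6$;

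iv. $G$ is continuous, $G(0)=1$, and $L^{-1}e^{-bt}\le H(t)\le Le^{-bt}$ for $t\ge0$;

v. $\int(\lambda'')^2w\ge1/L$.

The uncensored case $G\equiv1$ is allowed. All minimizers are taken over $I_n=[n^{-1},1/\log n]$, and the smallest is chosen in case of ties. A selector is any measurable function of the data with values in $I_n$.

Put $\gamma=a/b$, $\omega(t)=e^{-at}$, $y(t)=1+ne^{-bt}$ and $t_n=b^{-1}\log n$. The function $y$ is of the order of one plus the expected number at risk, so the risk set runs out near $t_n$. Define

$$v_n=\int_0^\infty\frac{\omega}{y},\qquad u_n^2=\int_0^\infty\frac{\omega^2}{y},\qquad s_n^2=\int_0^\infty\frac{\omega^2}{y^3},\qquad \ell_n=v_n^{1/5}.$$

Both optimal bandwidths will be of order $\ell_n$. The rates for the ISE and for the MISE are, respectively,

$$r_n=u_n/\ell_n^2,\qquad \bar r_n=s_n/v_n.$$

Splitting the integral at $t_n$ gives, for $p,q>0$,

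$$\int_0^\infty\omega^py^{-q}\asymp n^{-\min(p\gamma,q)}\,(\log n)^{1\{p\gamma=q\}}.\tag{2.1}$$

The two rates therefore have the following orders.

| Range of $\gamma$ | $r_n$ (ISE) | $\bar r_n$ (MISE) |
|---|---|---|
| $\gamma<1/2$ | $n^{-3\gamma/5}$ | $1$ |
| $\gamma=1/2$ | $n^{-3/10}(\log n)^{1/2}$ | $1$ |
| $1/2<\gamma<1$ | $n^{-1/2+2\gamma/5}$ | $1$ |
| $\gamma=1$ | $n^{-1/10}(\log n)^{-2/5}$ | $1/\log n$ |
| $1<\gamma<3/2$ | $n^{-1/10}$ | $n^{1-\gamma}$ |
| $\gamma=3/2$ | $n^{-1/10}$ | $(\log n/n)^{1/2}$ |
| $\gamma>3/2$ | $n^{-1/10}$ | $n^{-1/2}$ |

### 2.2. The Case of the ISE

In the next two theorems both alternatives have the same $G$, which the selector may use.

**Theorem 2.1** *Assume i–ii and let $(\lambda_0,G)\in\mathcal P(b,L)$. If $\gamma=1/2$, assume also that*

$$\liminf_{t\to\infty}t^{-1}\int_0^t(\lambda_0'')^2>0.\tag{2.2}$$

*Then there are $\varepsilon,p>0$ and hazards $\lambda_1=\lambda_{1,n}$, with $(\lambda_1,G)\in\mathcal P(b,2L)$ for large $n$, such that every sequence of selectors $\hat h$ satisfies*

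$$\liminf_n\max_{\lambda\in\{\lambda_0,\lambda_1\}}P_\lambda\big(|\hat h/\hat h_\lambda-1|>\varepsilon r_n\big)\ge p,$$

$$\liminf_n\max_{\lambda\in\{\lambda_0,\lambda_1\}}P_\lambda\Big(\frac{ISE(\hat h,\lambda)}{ISE(\hat h_\lambda,\lambda)}-1>\varepsilon r_n^2\Big)\ge p.$$

Condition (2.2) serves to produce the logarithm in $r_n$. It holds for $\lambda_0(t)=b(1+\frac12\sin t)$, and with $G\equiv1$ this hazard satisfies iii–v for all large $L$.

### 2.3. The Case of the MISE

**Theorem 2.2** *Assume i–ii and let $(\lambda_0,G)\in\mathcal P(b,L)$. There are $\varepsilon>0$ and hazards $\lambda_1=\lambda_{1,n}$, with $(\lambda_1,G)\in\mathcal P(b,2L)$ for large $n$, such that every sequence of selectors $\hat h$ satisfies*

$$\liminf_n\max_{\lambda\in\{\lambda_0,\lambda_1\}}P_\lambda\big(|\hat h/h_\lambda-1|>\varepsilon\bar r_n\big)\ge\tfrac38,$$

$$\liminf_n\max_{\lambda\in\{\lambda_0,\lambda_1\}}P_\lambda\Big(\frac{MISE(\hat h,\lambda)}{MISE(h_\lambda,\lambda)}-1>\varepsilon\bar r_n^2\Big)\ge\tfrac38.$$

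Here $MISE(\hat h,\lambda)$ is the deterministic function $MISE(\cdot,\lambda)$ evaluated at $\hat h$. When $\gamma<1$, the theorem says that no selector is uniformly consistent for $h_\lambda$.

## 3. SELECTORS ATTAINING THE BOUNDS

Both selectors use one pilot estimator, whose bandwidth follows the observed risk set. Let $K^*\in C^3(\mathbb R)$ vanish outside $[-1,1]$, with $\int K^*=1$ and $\int z^jK^*(z)\,dz=0$ for $1\le j\le5$. Let $\chi$ be a smooth function that vanishes outside $[-1,1]$ and satisfies $\sum_{j\in\mathbb Z}\chi(\cdot-j)=1$. Set $g_j=(1+Y(j-2))^{-1/11}$ and

$$\tilde\lambda(x)=\sum_{j\ge2}\chi(x-j)\sum_iK^*_{g_j}(x-X_i)\frac{\delta_i}{Y(X_i)}.$$

Let $\hat h_I$ and $\hat h_M$ minimize, respectively,

$$\widehat{ISE}(h)=\int(\hat\lambda_h-\tilde\lambda)^2w,\qquad\widehat{MISE}(h)=D(h)+\int(K_h*\tilde\lambda-\tilde\lambda)^2w,$$

where

$$D(h)=\sum_i\frac{\delta_i}{Y(X_i)^2}\int K_h(x-X_i)^2w(x)\,dx.$$

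The idea of estimating the unknown part of the ISE by a separate, smoother estimator comes from Hall and Johnstone (1992). The second criterion is a form of smoothed cross-validation or smoothed bootstrap (Hall, Marron and Park, 1992; González-Manteiga, Cao and Marron, 1996). Neither selector uses $b$, $L$ or $G$.

**Theorem 3.1** *Under i–ii, for every $b$ and $L$, uniformly over $\mathcal P(b,L)$,*

$$\frac{\hat h_I}{\hat h_\lambda}-1=O_P(r_n),\qquad\frac{ISE(\hat h_I,\lambda)}{ISE(\hat h_\lambda,\lambda)}-1=O_P(r_n^2),\tag{3.1}$$

$$\frac{\hat h_M}{h_\lambda}-1=O_P(\bar r_n),\qquad\frac{MISE(\hat h_M,\lambda)}{MISE(h_\lambda,\lambda)}-1=O_P(\bar r_n^2).\tag{3.2}$$

Hence $r_n$ and $\bar r_n$ are the minimax rates over $\mathcal P(b,L)$ for all large $L$. The table shows that $r_n=o(\bar r_n)$ if and only if $\gamma<11/10$, and that $r_n=o(n^{-1/10})$ if and only if $1/6<\gamma\le1$. The classical pair of rates holds only for $\gamma>3/2$.

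**Remark 3.1** If $w\asymp H$ in the tail, then $\gamma=1$. If $w\asymp F$ in the tail, then $\gamma\le1$ whatever the censoring, because $H\le F$. Both weights thus lie in the reversed range. In the proportional censoring model $G=F^\beta$, a weight $w\asymp F$ gives $\gamma=1/(1+\beta)=P(\delta=1)$. With 25% censoring, for instance, $\hat h_\lambda$ is estimated at the rate $n^{-1/5}$, and $h_\lambda$ cannot be estimated consistently.

**Remark 3.2** The faster relative rate does not mean that $\lambda$ is estimated more accurately. The minimal ISE has order $\ell_n^4$, which exceeds $n^{-4/5}$ when $\gamma\le1$. The absolute excess loss has order $\ell_n^4r_n^2=u_n^2$, which is $1/n$ for all $\gamma>1/2$. As is usual with fast selectors, the pilot exploits more smoothness than $\hat\lambda_h$ does. We have not sought the least smoothness needed.

## 4. EXTENSION TO THE EXPECTED LOSS

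A data-driven bandwidth can have an expected ISE smaller than the minimum of the MISE; see Grund, Hall and Marron (1994). In the classical setting the gain is of second order. Here it is of first order exactly when $\gamma<1$.

**Theorem 4.1** *Assume i–ii and let $(\lambda,G)\in\mathcal P(b,L)$. Then*

$$E\,ISE(\hat h_I,\lambda)\sim E\,ISE(\hat h_\lambda,\lambda).$$

*If $\gamma\ge1$, both sides are asymptotically equivalent to $MISE(h_\lambda,\lambda)$. If $\gamma<1$, then*

$$\limsup_n\frac{E\,ISE(\hat h_I,\lambda)}{MISE(h_\lambda,\lambda)}<1.$$

For $\gamma<1$, then, the bandwidth $h_\lambda$ is both out of reach and worse on average than a feasible rule. Our results concern exponential tails and deterministic weights. They do not cover a finite end of follow-up.

## 5. PROOFS

The letters $c$ and $C$ denote positive constants independent of $n$ and $h$, and $n$ is taken large. Except in the proofs of Theorems 2.1 and 2.2, constants and $O_P$ terms are uniform over $\mathcal P(b,L)$. We write $A_n\asymp_PB_n$ when both ratios are $O_P(1)$, and we omit the argument $\lambda$ when possible. Set

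$$\langle f,g\rangle=\int fgw,\qquad\|f\|^2=\langle f,f\rangle,\qquad\partial=h\frac{d}{dh},\qquad\Delta(h)=h^4+\frac{v_n}h,$$

$$R=\int K^2,\qquad\mu=\int z^2K(z)\,dz,\qquad\kappa=\frac{\mu^2}4\|\lambda''\|^2\asymp1.$$

Note that $\Delta(h)\ge\max(\ell_n^4,h^2\ell_n^2)$. Bandwidths are compared in the metric $\varrho(h,h')=\min(1,|\log(h/h')|)$. We have $|h/h'-1|\ge\varrho/2$ always, and $|h/h'-1|\le2\varrho$ when $\varrho<1$.

*Martingales.* Let $N(t)=\sum_i\delta_i1\{X_i\le t\}$ and $J=1\{Y>0\}$, with the convention $0/0=0$. The process $M=N-\int_0^\cdot Y\lambda$ is a martingale with predictable variation $\int_0^\cdot Y\lambda$ (Andersen et al., 1993). Put $dm=J\,dM/Y$. The Nelson–Aalen estimator satisfies

$$d\hat\Lambda=dN/Y=J\lambda\,dt+dm,$$

and $\hat\lambda_h=K_h*d\hat\Lambda$. For predictable $\phi$ we have $E(\int\phi\,dm)^2=E\int\phi^2\lambda J/Y$.

*Binomial bounds.* The functions $\omega$ and $y\asymp1+nH$ change by bounded factors over intervals of bounded length. Since $P(Y\le nH/2)\le e^{-nH/8}$, for every $q>0$,

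$$E(1+Y)^{-q}+E(J/Y^q)+P(Y=0)\le C_q\,y^{-q}.\tag{5.1}$$

Also $|J/Y-(1+Y)^{-1}|\le2(1+Y)^{-2}$ and $E(1+Y)^{-1}=\{1-(1-H)^{n+1}\}/\{(n+1)H\}$. These give the first bound below. The second follows from $P(Y=1)\le E(J/Y)\le nH$.

$$|E(J/Y)-(1+nH)^{-1}|\le Cy^{-2},\qquad|E(J/Y)-nH|\le(nH)^2.\tag{5.2}$$

By (2.1),

$$n^{-\gamma}\le C\min(v_n,s_n),\qquad u_n\le C\bar r_n,\qquad\int_0^\infty\omega(t)\{1+(t-t_n)_+\}y(t)^{-q}\,dt\le C_qu_n\quad(q>\tfrac12).\tag{5.3}$$

*Kernel identities.* For $k\le3$ we have $\partial^kK_h=(K_k)_h$, where $K_0=K$ and $K_{k+1}=-(zK_k)'$. Put $B_hf=K_h*f-f$. Taylor's formula gives

$$\partial^kB_hf=h^2\int_{-1}^1Q_k(z)f''(\cdot-hz)\,dz,\qquad Q_k(z)=\int_{|z|}^1(t-|z|)K_k(t)\,dt.\tag{5.4}$$

Here $\int Q_k=2^{k-1}\mu$, and $Q_1(z)=\int_{|z|}^1tK(t)\,dt\ge0$.

For deterministic $\phi$, put $\Xi(\phi)=\int\phi\,dN/Y^2$. Then $S=\Xi(w)$. Moreover, for $k\le3$,

$$\partial^kD(h)=h^{-1}\Xi(\phi_{k,h}),\qquad\phi_{k,h}=(\partial-1)^k\int K^2(z)w(\cdot+hz)\,dz=(-1)^kRw+O(h\omega).\tag{5.5}$$

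### 5.1. Preliminary Lemmas

**Lemma 5.1** *If $|\phi|\le\omega$, then $E|\Xi(\phi)|\le Cv_n$ and $\operatorname{Var}\Xi(\phi)\le Cs_n^2$. Moreover $ES\asymp v_n$ and $S\asymp_Pv_n$. If $\gamma\ge1$, then $S/ES\to1$ in probability.*

**Lemma 5.2** *For $k=0,1,2$,*

$$E\sup_{h\in I_n}\frac{|\partial^kISE(h)-4^k\kappa h^4-(-1)^kRS/h|}{\Delta(h)}\to0.\tag{5.6}$$

*In addition, for $h\in I_n$,*

$$\big|\partial MISE(h)-\partial\|B_h\lambda\|^2-E\,\partial D(h)\big|\le Cn^{-\gamma}h^{-1/2}.\tag{5.7}$$

**Lemma 5.3** *Given $A\ge1$, there is $\eta>0$ with the following property for large $n$. Suppose that $f\in C^2(I_n)$ and $\sigma\in[v_n/A,Av_n]$ satisfy*

$$|\partial^kf(h)-4^k\kappa h^4-(-1)^kR\sigma/h|\le\eta\Delta(h),\qquad h\in I_n,\quad k=0,1,2.$$

*Then $f$ has a unique minimizer $h_0$, with $h_0\asymp\ell_n$ and $f(h_0)\asymp\ell_n^4$. Writing $\varrho=\varrho(h,h_0)$, and with constants depending on $A$:*

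*(a) $\operatorname{sgn}(h-h_0)\,\partial f(h)\ge c\Delta(h)\varrho$ and $f(h)/f(h_0)-1\ge c\varrho^2$ on $I_n$;*

*(b) if $\varrho<1$, then $|\partial f(h)|\le C\ell_n^4\varrho$ and $f(h)/f(h_0)-1\le C\varrho^2$;*

*(c) if $\tilde f\in C^1(I_n)$ and $|\partial\tilde f-\partial f|\le\theta\Delta$, then every minimizer $\tilde h$ of $\tilde f$ satisfies $\varrho(\tilde h,h_0)\le C\theta$.*

By Lemmas 5.1 and 5.2, Lemma 5.3 applies to the MISE with $\sigma=ES$. It applies to the ISE with $\sigma=S$ on an event whose probability is as close to one as we wish, provided $A$ and $n$ are large. Solving $\partial f(h_0)=0$ in each case gives

$$\frac{\hat h_\lambda}{h_\lambda}=\Big(\frac S{ES}\Big)^{1/5}(1+o_P(1)),\qquad\frac{ISE(\hat h_\lambda)}{MISE(h_\lambda)}=\Big(\frac S{ES}\Big)^{4/5}(1+o_P(1)).\tag{5.8}$$

**Lemma 5.4** *Let $\zeta=\tilde\lambda-\lambda$. For $x\ge2$ and $k\le3$,*

$$E\,\zeta^{(k)}(x)^2\le Cy(x)^{-(10-2k)/11}.$$

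*If $\phi$ is deterministic and $|\phi|\le\omega1_{[2,\infty)}$, then $E|\int\phi\zeta|\le Cu_n$.*

**Lemma 5.5** *Let $(\lambda_0,G)\in\mathcal P(b,L)$, and let $\psi=\psi_n\in C^6[0,\infty)$ satisfy*

$$\max_{k\le6}\sup|\psi^{(k)}|+\int|\psi|+n\int\psi^2H_0\le C_0.\tag{5.9}$$

*Put $\lambda_1=\lambda_0+\alpha\psi$, and use the subscripts $0,1$ for the two laws. For all small $\alpha>0$, independently of $n$, we have $(\lambda_1,G)\in\mathcal P(b,2L)$, and the total variation distance between the laws $P_0,P_1$ of the sample is at most $C\alpha$. If two statistics $h_0,h_1$ satisfy $\varrho(h_0,h_1)\ge2\tau$ on an event $\mathcal E$, then every selector satisfies*

$$P_0\big(\varrho(\hat h,h_0)\ge\tau\big)+P_1\big(\varrho(\hat h,h_1)\ge\tau\big)\ge P_0(\mathcal E)-C\alpha.$$

*Proof of Lemma 5.1.* Write

$$\Xi(\phi)=\int\phi J\,dM/Y^2+\Xi_1,\qquad\Xi_1=\int\phi\lambda J/Y.$$

By (5.1), $E|\Xi(\phi)|\le C\int\omega/y$, and the martingale term has variance at most $C\int\omega^2y^{-3}$.

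For $\Xi_1$ we use the Efron–Stein inequality (Boucheron, Lugosi and Massart, 2013, Section 3.1). It bounds the variance by $nE(\Xi_1-\Xi_1')^2$, where $\Xi_1'$ is computed without the $n$th observation. Let $Y'$ be the corresponding risk set, which is independent of $X_n$. Then

$$|\Xi_1-\Xi_1'|\le C\int_0^{X_n}\omega\,(1+Y')^{-2}.$$

Since $nH(t\vee t')\le Cy(t)^{1/2}y(t')^{1/2}e^{-b|t-t'|/2}$, the Cauchy–Schwarz inequality and (5.1) yield

$$\operatorname{Var}\Xi_1\le C\iint(\omega y^{-3/2})(t)\,(\omega y^{-3/2})(t')\,e^{-b|t-t'|/2}\,dt\,dt'\le Cs_n^2.$$

For $t\le t_n$ we have $E(J/Y)\ge P(Y>0)^2/EY\ge c/y$. Hence $ES\ge c\int_{t_w}^{t_n}\omega/y\ge cv_n$. If $\gamma\ge1$, then $s_n=o(v_n)$, so $S/ES\to1$.

Let $\gamma<1$, and take $t=t_n-A$ with $A$ large and fixed. With probability at least $1-\exp(-ce^{bA})-1/A$, some uncensored observation lies in $[t,t+1]$ and $Y(t)\le ALe^{bA}$. On this event $S\ge c_An^{-\gamma}$, where $c_A>0$. Since $v_n\asymp n^{-\gamma}$, this proves $S\asymp_Pv_n$. ∎

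*Proof of Lemma 5.2.* On the support of $w$,

$$\hat\lambda_h-\lambda=B_h\lambda+\xi_h-\tau_h,\qquad\xi_h=K_h*dm,\quad\tau_h=K_h*\{(1-J)\lambda\}.$$

The quadratic variation of $m$ is $\int dN/Y^2$. Therefore

$$ISE(h)=\|B_h\lambda\|^2+D(h)+W(h)+2\langle B_h\lambda,\xi_h\rangle+U(h),$$

where $U(h)=\|\tau_h\|^2-2\langle\tau_h,B_h\lambda+\xi_h\rangle$ and

$$W(h)=2\int V_h\,dm,\qquad V_h(t)=\int_{[0,t)}\mathcal K_h(t',t)\,dm(t'),\qquad\mathcal K_h(t',t)=\langle K_h(\cdot-t'),K_h(\cdot-t)\rangle.$$

We bound the terms for $k\le3$. By (5.4), (5.5) and Lemma 5.1,

$$\partial^k\|B_h\lambda\|^2=4^k\kappa h^4+O(h^5),\qquad E|\partial^kD(h)-(-1)^kRS/h|\le Cv_n.$$

Next, $\partial^k\langle B_h\lambda,\xi_h\rangle=\int\phi\,dm$ with $\phi$ deterministic and $|\phi|\le Ch^2\omega$. This term is centred and has $L^2$ norm at most $Ch^2v_n^{1/2}$.

For $W$, fix $t$ and put $\phi=\partial^k\mathcal K_h(\cdot,t)1_{[0,t)}$. Then $|\phi|\le Ch^{-1}\omega(t)1_{[t-2h,t]}$. Apply Burkholder's inequality, and then write $dN=dM+Y\lambda\,dt$:

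$$E(\partial^kV_h(t))^4\le CE\Big(\int\phi^2\frac{dN}{Y^2}\Big)^2\le CE\Big(\int\phi^2\frac JY\Big)^2+CE\int\phi^4\frac J{Y^3}\le C\frac{\omega(t)^4}{h^3y(t)^2}.$$

Thus $W$ is centred and, by Cauchy–Schwarz and (5.1),

$$E(\partial^kW)^2\le C\int E\big[(\partial^kV_h)^2J/Y\big]\le Ch^{-3/2}\int\omega^2y^{-2}\le Ch^{-3/2}v_n^2.$$

Finally, $|\partial^k\tau_h(x)|\le C\,1\{Y(x+1)=0\}$ and $E(\partial^k\xi_h(x))^2\le C/h$. By (5.1) with $q>2\gamma$,

$$E|\partial^kU|\le Ch^{-1/2}\int\omega(x)P(Y(x+1)=0)^{1/2}\,dx\le Cn^{-\gamma}h^{-1/2}.$$

Taking expectations in the decomposition proves (5.7).

Let $\mathcal R=ISE-\kappa h^4-RS/h$. The bounds above give, for $k\le3$,

$$E|\partial^k\mathcal R|\le C(h^5+v_nh^{-3/4}+h^2v_n^{1/2})\le Ch^{1/4}\Delta(h).$$

Every $f\in C^1(I_n)$ satisfies $\sup|f|\le\int_{I_n}(|f|+|\partial f|)\,dh/h$. Apply this to $f=\partial^k\mathcal R/\Delta$ with $k\le2$, using $|\partial\Delta|\le4\Delta$. The left side of (5.6) is then $O((\log n)^{-1/4})$. ∎

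*Proof of Lemma 5.3.* For small $\eta$ we have $f\asymp\Delta$ and $\partial^2f\asymp\Delta$ on $I_n$. So $f$ is strictly convex in $\log h$. Also $\partial f<0$ for $h\le c\ell_n$ and $\partial f>0$ for $h\ge C\ell_n$, which locates $h_0$.

The function $\Delta$ changes by a bounded factor when $\log h$ changes by at most one. Integrating $\partial^2f$ once and twice from $h_0$ therefore gives (a) and (b).

For (c), suppose that $\tilde h>h_0$. Then $\tilde h$ is not the left end of $I_n$, so $\partial\tilde f(\tilde h)\le0$. By (a), $c\Delta(\tilde h)\varrho(\tilde h,h_0)\le\theta\Delta(\tilde h)$. The case $\tilde h<h_0$ is symmetric. ∎

*Proof of Lemma 5.4.* On $[2,\infty)$ we have $\zeta=\zeta_1+\zeta_2-\zeta_3$, where $\zeta_1,\zeta_2,\zeta_3$ are the sums over $j\ge2$ of $\chi(\cdot-j)$ multiplied, respectively, by

$$K^*_{g_j}*\lambda-\lambda,\qquad K^*_{g_j}*dm,\qquad K^*_{g_j}*\{(1-J)\lambda\}.$$

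The $j$th term involves only times in $(j-2,j+2)$, and $g_j$ is known at time $j-2$. So the integrands in $\zeta_2$ are predictable. With sums over $|j-x|\le1$,

$$|\zeta_1^{(k)}(x)|\le C\sum g_j^{6-k},\qquad|\zeta_3^{(k)}(x)|\le C\sum g_j^{-k}1\{Y(j+2)=0\},$$

$$E\,\zeta_2^{(k)}(x)^2\le C\sum E\frac{g_j^{-2k-1}}{1+Y(j+2)}.$$

Use (5.1), the bound $E(1+Y)^2\le Cy^2$, and Cauchy–Schwarz. The second moments of $\zeta_1^{(k)}$ and $\zeta_2^{(k)}$ are at most $Cy^{-(12-2k)/11}$ and $Cy^{-(10-2k)/11}$. That of $\zeta_3^{(k)}$ is at most $C_qy^{-q}$ for every $q$. This proves the first assertion.

It also gives $E|\int\phi(\zeta_1-\zeta_3)|\le C\int\omega y^{-6/11}\le Cu_n$, by (5.3). Finally, $\int\phi\zeta_2=\int\Phi\,dm$ with $\Phi$ predictable and $|\Phi|\le C\omega$. The second moment of this integral is at most $Cu_n^2$. ∎

*Proof of Lemma 5.5.* We have $H_1(t)=H_0(t)\exp(-\alpha\int_0^t\psi)$. Conditions iii–v with $2L$ thus follow from (5.9) for small $\alpha$. The Kullback–Leibler divergence of $P_0$ from $P_1$ equals

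$$n\int\{\lambda_0\log(\lambda_0/\lambda_1)-\lambda_0+\lambda_1\}H_0\le C\alpha^2n\int\psi^2H_0\le C\alpha^2.$$

Pinsker's inequality gives the bound on total variation. On $\mathcal E$, at least one of the two distances $\varrho(\hat h,h_i)$ is at least $\tau$, and the last assertion follows. ∎

### 5.2. Proofs of the Main Theorems: The ISE Case

Let $f$ have bounded continuous derivatives up to order three on $[2,\infty)$. By (5.4) and the symmetry of $K$,

$$h^{-2}\langle\partial\hat\lambda_h,f\rangle=\int Q_1(z)\int(fw)''(t-hz)\,d\hat\Lambda(t)\,dz.\tag{5.10}$$

Put $Z(t)=\hat\Lambda(t)-\int_0^t\lambda$ and $Z^*(x)=\sup_{t\le x}|Z(t)|$. Define

$$\Gamma_f(s)=\int fw\,\lambda''(\cdot+s),\qquad\mathcal Z_f=\int|(fw)'''(x)|\,Z^*(x+1)\,dx.$$

Substitute $d\hat\Lambda=\lambda\,dt+dZ$ in (5.10) and integrate by parts. There are no boundary terms, since $fw$ vanishes near the origin and decays exponentially with its derivatives, while $Z$ grows at most linearly. We obtain

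$$\Big|h^{-2}\langle\partial\hat\lambda_h,f\rangle-\int Q_1(z)\Gamma_f(hz)\,dz\Big|\le\mu\mathcal Z_f.\tag{5.11}$$

Now $Z=m-\int_0^\cdot(1-J)\lambda$, and $\int_0^x1/y\le C\{1+(x-t_n)_+\}/y(x)$. Doob's inequality and (5.1) give

$$EZ^*(x)^2\le C\{1+(x-t_n)_+\}^2/y(x).\tag{5.12}$$

*Proof of (3.1).* We have $\partial\widehat{ISE}-\partial ISE=-2\langle\partial\hat\lambda_h,\zeta\rangle$. By Lemma 5.4,

$$E\sup_{|s|\le1}|\Gamma_\zeta(s)|\le E|\Gamma_\zeta(0)|+\int_{-1}^1E|\Gamma_\zeta'(s)|\,ds\le Cu_n.$$

By Lemma 5.4, (5.12) and (5.3),

$$E\mathcal Z_\zeta\le C\int\omega(x)\{1+(x-t_n)_+\}\,y(x)^{-2/11-1/2}\,dx\le Cu_n.$$

So (5.11) yields, uniformly in $h\in I_n$,

$$|\partial\widehat{ISE}-\partial ISE|\le O_P(u_n)h^2\le O_P(r_n)\Delta(h).$$

Since $r_n\to0$, parts (c) and (b) of Lemma 5.3 prove (3.1). ∎

*Proof of Theorem 2.1.* We construct $\psi$ satisfying (5.9), and events $\mathcal E_n$ with $P_0(\mathcal E_n)\ge c_0>0$, such that

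$$\langle\partial\hat\lambda_h,\psi\rangle\ge ch^2u_n\qquad\text{on }\mathcal E_n,\text{ for all }h\in I_n.\tag{5.13}$$

Fix a smooth function $\varphi\ge0$, not identically zero, that vanishes outside $[-1,1]$.

*The case $\gamma\ge1/2$.* Choose points $x_1,\dots,x_\nu$, at least one unit apart, at which $|\lambda_0''|w\ge c\omega$.

- If $\gamma>1/2$, take $\nu=1$ and a fixed point, which exists by v.
- If $\gamma=1/2$, take $\nu\asymp\log n$ points in $[t_w,t_n/2]$. These exist by (2.2), because $\lambda_0''$ is bounded.

Let $\sigma_i$ be the sign of $\lambda_0''(x_i)$. For some fixed $\eta\in(0,1/2)$ we have $\sigma_i\lambda_0''w\ge c\omega$ within distance $\eta$ of $x_i$. Put

$$\psi=\sum_{i=1}^\nu\frac{\sigma_i}{\sqrt{\nu\,y(x_i)}}\,\varphi\Big(\frac{\cdot-x_i}\eta\Big).$$

Since $y(x_i)\ge c\sqrt n$, condition (5.9) holds. In both cases

$$\sum_i\omega(x_i)\{\nu\,y(x_i)\}^{-1/2}\asymp(\nu/n)^{1/2}\asymp u_n.$$

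Hence, under $\lambda_0$, we have $\Gamma_\psi(s)\ge(c-C|s|)u_n$, and (5.12) gives $E_0\mathcal Z_\psi\le Cn^{-1/4}u_n$. By (5.11), inequality (5.13) holds with probability tending to one.

*The case $\gamma<1/2$.* Here $u_n\asymp n^{-\gamma}$. Put $\psi=n^{-\gamma}\varphi(\cdot-t_n)/w$, which satisfies (5.9) by ii. Choose an interval $[z_0-2\eta,z_0+2\eta]$ on which $\varphi''\ge c$.

Let $\mathcal E_n$ be the event that exactly one observation is at least $t_n-2$, and that it is uncensored and lies within $\eta$ of $t_n+z_0$. Then

$$P_0(\mathcal E_n)=n\{1-H_0(t_n-2)\}^{n-1}\int_{t_n+z_0-\eta}^{t_n+z_0+\eta}\lambda_0H_0\ge c_0.$$

On $\mathcal E_n$, the process $\hat\Lambda$ has a single jump beyond $t_n-2$, of size one. As $Q_1\ge0$, the right side of (5.10) is at least $c\mu n^{-\gamma}$ for $h\le\eta$. This is (5.13).

*Conclusion.* Let $\lambda_1=\lambda_0+\alpha\psi$. Remove from $\mathcal E_n$ a set of $P_0$-probability at most $c_0/2$, so that Lemma 5.3 applies to $ISE(\cdot,\lambda_0)$ on what remains. For every sample,

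$$\partial ISE(h,\lambda_0)-\partial ISE(h,\lambda_1)=2\alpha\langle\partial\hat\lambda_h,\psi\rangle.$$

Put $\varrho=\varrho(\hat h_{\lambda_0},\hat h_{\lambda_1})$. If $\varrho<1$, then $\hat h_{\lambda_1}\asymp\ell_n$ is interior to $I_n$, so $\partial ISE(\hat h_{\lambda_1},\lambda_1)=0$. Then (5.13) and Lemma 5.3(b) give $c\alpha\ell_n^2u_n\le C\ell_n^4\varrho$. Thus $\varrho\ge c\alpha r_n$, and this also holds when $\varrho=1$.

Lemma 5.5, with $\alpha$ small compared with $c_0$, proves the first assertion. The second follows from Lemma 5.3(a), applied under each alternative, after decreasing $\varepsilon$ and $p$. ∎

### 5.3. Proofs of the Main Theorems: The MISE Case

*Proof of (3.2).* In (5.5) we have $|\phi_{1,h}|+|d\phi_{1,h}/dh|\le C\omega$ for $0\le h\le1$. We use the inequality

$$\sup_{[0,1]}|f|\le|f(0)|+\int_0^1|f'|.\tag{5.14}$$

Together with Lemma 5.1, it gives $\sup_hh|\partial D(h)-E\,\partial D(h)|=O_P(s_n)$.

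For the bias term, write

$$\|B_h\tilde\lambda\|^2-\|B_h\lambda\|^2=\|B_h\zeta\|^2+2\langle B_h\lambda,B_h\zeta\rangle.$$

By (5.4), $|\partial\|B_h\zeta\|^2|\le Ch^4\int_3^\infty\omega(\zeta'')^2$. The last integral has expectation at most $C\int\omega y^{-6/11}\le Cu_n$.

For $i+j=1$, identity (5.4) and two integrations by parts give $\langle\partial^iB_h\lambda,\partial^jB_h\zeta\rangle=h^4\int\zeta\,\theta_h$, where

$$\theta_h(x)=\iint Q_i(z)Q_j(z')\frac{d^2}{dx^2}\big\{w(x+hz')\lambda''(x+hz'-hz)\big\}\,dz\,dz'.$$

By ii and iii, $|\theta_h|+|d\theta_h/dh|\le C\omega1_{[3,\infty)}$. Lemma 5.4 and (5.14) now show that

$$\sup_hh^{-4}\big|\partial\|B_h\tilde\lambda\|^2-\partial\|B_h\lambda\|^2\big|=O_P(u_n).\tag{5.15}$$

Combining these bounds with (5.7) and (5.3), we find, uniformly on $I_n$,

$$|\partial\widehat{MISE}-\partial MISE|\le O_P(u_n)h^4+O_P(s_n)/h\le O_P(\bar r_n)\Delta(h).$$

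If $\gamma\ge1$, then $\bar r_n\to0$, and Lemma 5.3 proves (3.2).

If $\gamma<1$, then (5.5) and (5.15) give $\partial\widehat{MISE}=4\kappa h^4-RS/h+o_P(1)\Delta(h)$ uniformly. Since $S\asymp_Pv_n$, it follows that $\hat h_M\asymp_P\ell_n$ and $MISE(\hat h_M)\asymp_P\ell_n^4$. This is (3.2), because $\bar r_n\asymp1$. ∎

*Proof of Theorem 2.2.* We take $\lambda_1=\lambda_0+\alpha\psi$, where $\psi\ge0$ satisfies (5.9) and $\alpha$ is fixed so small that the bound $C\alpha$ of Lemma 5.5 is at most $1/4$. We shall choose $\psi$ so that

$$E_1S-E_0S\ge cs_n,\qquad\int_3^\infty\omega|\psi''|=o(\bar r_n).\tag{5.16}$$

Put $\Psi(t)=\int_0^t\psi$, and recall that $E_iS=\int w\lambda_iE_i(J/Y)$.

*The case $\gamma<3/2$.* Here $s_n\asymp n^{-\gamma}$. Put $t^*=t_n+A$ and $\psi=\varphi(\cdot-t^*-1)$, with $A\ge0$. The constant in (5.9) does not depend on $A$, so $A$ may be chosen after $\alpha$. The integral in (5.16) is $O(n^{-\gamma})=o(\bar r_n)$.

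The integrands of $E_0S$ and $E_1S$ agree before $t^*$. By the second bound in (5.2),

$$E_1S-E_0S\ge n\int_{t^*}^\infty wG\,(F_0-F_1)'-Cn^{-\gamma}e^{-(a+2b)A}.$$

The function $F_0-F_1=F_0(1-e^{-\alpha\Psi})$ is nonnegative and vanishes at $t^*$. On $[t^*,\infty)$ we have $-d(wG)\ge G|w'|\,dt$. After integration by parts, the first term on the right is therefore at least

$$n\int_{t^*}^\infty|w'|H_0(1-e^{-\alpha\Psi})\ge c\alpha n^{-\gamma}e^{-(a+b)A}.$$

A large fixed $A$ gives (5.16).

*The case $\gamma\ge3/2$.* Now $\int\omega y^{-2}=o(s_n)$. By the first bound in (5.2),

$$E_1S-E_0S=\int w\Big\{\frac{\lambda_1}{1+nH_1}-\frac{\lambda_0}{1+nH_0}\Big\}+o(s_n).$$

Since $H_1=H_0e^{-\alpha\Psi}$, the expression in braces is nonnegative everywhere. It is at least $c\alpha(\psi+\Psi)/y$ on $[0,t_n]$.

If $\gamma>3/2$, take $\psi=n^{-1/2}\varphi(\cdot-1)$. Then $\psi$ vanishes beyond $2$, and $\int_{t_w}^{t_n}\omega\Psi/y\asymp n^{-3/2}\asymp s_n$.

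If $\gamma=3/2$, take $\psi(t)=(n\log n)^{-1/2}e^{bt/2}\chi_n(t)$. Here $\chi_n$ is a cut-off with values in $[0,1]$ and uniformly bounded derivatives, equal to one on $[0,t_n/2]$ and to zero beyond $t_n/2+1$. Then

$$\int_{t_w}^{t_n/2}\omega\psi/y\asymp n^{-3/2}(\log n)^{1/2}\asymp s_n,\qquad\int\omega|\psi''|=O\big((n\log n)^{-1/2}\big).$$

In both cases (5.9) and (5.16) hold.

*Conclusion.* Let $|\phi|\le\omega$. By Lemma 5.1 and Chebyshev's inequality, for $i=0,1$ the event $\{|\Xi(\phi)-E_i\Xi(\phi)|\le Cs_n\}$ has $P_i$-probability at least $3/4$. These two events intersect, because the total variation distance is at most $1/4$. Hence $|E_1\Xi(\phi)-E_0\Xi(\phi)|\le Cs_n$, and (5.5) gives

$$E_1\partial D(h)-E_0\partial D(h)=-R(E_1S-E_0S)/h+O(s_n).$$

By (5.4),

$$\big|\partial\|B_h\lambda_1\|^2-\partial\|B_h\lambda_0\|^2\big|\le Ch^4\int_3^\infty\omega|\psi''|.$$

Take $h=h_{\lambda_0}\asymp\ell_n$, where $\partial MISE(h,\lambda_0)=0$. Since $s_n/\ell_n=\ell_n^4\bar r_n$, relations (5.7) and (5.16) yield

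$$-\partial MISE(h_{\lambda_0},\lambda_1)\ge c\,s_n/h-O(s_nh^{-1/2})-o(\bar r_n)h^4\ge c\,\ell_n^4\bar r_n.$$

By Lemma 5.3(b), $\varrho(h_{\lambda_0},h_{\lambda_1})\ge c\bar r_n$. Lemma 5.5, with $\mathcal E$ the whole sample space, gives the first assertion. Lemma 5.3(a) gives the second. ∎

### 5.4. Proof of the Theorem on the Expected Loss

The definition of $\hat h_I$ and the triangle inequality give

$$ISE(\hat h_\lambda)^{1/2}\le ISE(\hat h_I)^{1/2}\le ISE(\hat h_\lambda)^{1/2}+2\|\zeta\|.$$

By Lemma 5.4 and (2.1), $E\|\zeta\|^2\le C\int\omega y^{-10/11}=o(\ell_n^4)$. By Lemma 5.3,

$$c\ell_n^4\le E\,ISE(\hat h_\lambda)\le MISE(h_\lambda)\le C\ell_n^4.$$

Minkowski's inequality proves the first assertion of Theorem 4.1.

If $\gamma\ge1$, then $ISE(\hat h_\lambda)/MISE(h_\lambda)\to1$ in probability, by (5.8) and Lemma 5.1. This ratio has expectation at most one, so Fatou's lemma proves the second assertion.

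Let $\gamma<1$. Consider the event that exactly one observation is at least $t_n-A$, and that it is uncensored and at most $t_n-A+1$. For fixed $A$, its probability stays bounded away from zero. On this event $S\ge ce^{aA}n^{-\gamma}$, which exceeds $2ES$ if $A$ is large.

By (5.8), $\varrho(\hat h_\lambda,h_\lambda)\ge1/10$ with probability bounded away from zero. Lemma 5.3(a) then gives

$$MISE(h_\lambda)-E\,ISE(\hat h_\lambda)=E\{ISE(h_\lambda)-ISE(\hat h_\lambda)\}\ge c\ell_n^4.$$

Since $MISE(h_\lambda)\le C\ell_n^4$, the last assertion follows. ∎
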